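# Myopic Scheduling with Hybrid Channel Information Can Lose Half the Sum Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Prasad and Rangarajan studied downlink multi-user MIMO scheduling with coarse current and fine delayed channel state information at the transmitter (CSIT). They found a simple myopic policy to be nearly optimal in small examples. We ask how much multi-user diversity this policy collects. We consider its long-run sum rate, in the limit of a large utility weight, for two transmit antennas and i.i.d. Rayleigh fading, with the channel norms as current CSIT. With perfect delayed CSIT, $N$ users and SNR $P\ge1$, the optimal sum rate is $\frac43\log(P\log N)+O(1)$. We prove that for fixed $N$, the gain of the myopic policy over round robin vanishes as $P\to\infty$. For fixed $P$, its sum rate divided by the optimum tends to exactly $1/2$ as $N\to\infty$. We also show that with a finite fine codebook, interference subtraction and sufficiently many users, it gains at most an absolute constant from the resolution of the codebook.

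**Keywords:** Channel State Information, Multi-User Diversity, Multi-User MIMO, Myopic Policy

## I. Introduction

A base station (BS) with several antennas can use channel feedback in two ways. It can manage the interference between simultaneous transmissions, which gives a multiplexing gain. It can also serve users whose channels happen to be strong. In Rayleigh fading this gives a multi-user diversity gain of order $\log\log N$ [1], [2]. Maddah-Ali and Tse showed that part of the first gain survives when the CSIT is completely outdated [3], and their MAT scheme was extended to use coarse current CSIT in [4].

Ouyang, Prasad and Rangarajan [5] built a scheduler around the extended scheme. Every user pair has one pending transmission. Serving a pair completes that transmission and starts a new one, whose fine CSIT arrives later. Their near-optimal policy solves a Markov decision process with exponentially many states. They therefore also considered the *myopic* policy, which maximizes the queue-weighted rate of the current interval. It was close to optimal in their small examples, and they suggested it for practical use. Adhikary et al. [6] had earlier proposed and simulated a related max-weight rule for outdated CSIT. Myopic rules are provably optimal in some other problems with delayed channel knowledge [7], [8], but we know of no analysis of the long-run rate of this one.

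The myopic policy looks fully opportunistic, since it takes the best of $N(N-1)/2$ options in every interval. However, it keeps completing good pending transmissions and leaving poor ones in place, so the options deteriorate. We ask how much multi-user diversity is left in steady state. We work in the two-antenna Rayleigh model of Section II, with norm feedback, the sum-rate utility and a large utility weight. Our contributions are the following.

- With perfect delayed CSIT and any fixed $N$, the myopic and round robin sum rates differ by $o(1)$ as $P\to\infty$. The entire multi-user diversity gain is lost (Theorem 1).
- With perfect delayed CSIT and any fixed $P\ge1$, the myopic sum rate is $\frac23\log\log N+O(\log\log\log N)$. This is asymptotically half of what is obtained by serving the two strongest users (Theorem 2).
- With a finite fine codebook of distortion $d$, interference subtraction and large $N$, the myopic policy loses at least $\frac23\log(1/d)-4$ nats per channel use (Theorem 3).

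The accumulation of poor items under greedy selection is familiar from Barabási's priority queue [9] and its later analyses [10], [11], and from trap models of glasses [12]. In those models each priority or trap depth is an independent scalar. Here all priorities fluctuate with the fading, pairs that share a user fluctuate together, and each new pending transmission inherits the gains that caused its selection. Most of our work goes into controlling these dependencies.

Logarithms are natural, $y^+=\max\{y,0\}$, and $\|\cdot\|$ is the Euclidean norm.

## II. System Model and Problem Formulation

### A. Scheduling and Channel Feedback

The BS has two antennas and power $P\ge1$. It serves $N\ge2$ single-antenna users with unit noise variance. The channels $\mathbf h_n[k]\in\mathbb C^{1\times2}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, independently over users $n$ and intervals $k$.

The current CSIT consists of the *gains* $g_n[k]=\|\mathbf h_n[k]\|^2$. Each gain has density $ye^{-y}$ and tail $\bar G(y)=(1+y)e^{-y}$, which satisfies
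$$\bar G(y+y')\le \bar G(y)\bar G(y').\tag{1}$$
The channel vectors of the served pair reach the BS at the end of the interval. They are exact, except in Section III-D. Unquantized norms and perfect delayed CSIT both appear in the simulations of [5].

Transmission follows [5], with isotropic precoding. An interval has three slots. If the pair $\{i,j\}$ is served in interval $\kappa$, slot 1 carries $\sqrt{P/4}\,(\mathbf s_i+\mathbf s_j)$, where $\mathbf s_i,\mathbf s_j\in\mathbb C^2$ are new standard Gaussian symbol vectors. At the next service of this pair, in interval $k$, slots 2 and 3 carry $\mathbf h_i[\kappa]\mathbf s_j$ and $\mathbf h_j[\kappa]\mathbf s_i$. Each is scaled to power $P$ and sent from the first antenna.

Between the two services, the *state* of the pair is $x_{ij}=(\theta,a_i,a_j)$, where
$$a_i=g_i[\kappa],\qquad a_j=g_j[\kappa],\qquad \theta=1-\frac{|\mathbf h_i[\kappa]\mathbf h_j[\kappa]^\dagger|^2}{a_ia_j}.$$
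Given everything known when the pair is selected, the new $\theta$ is uniform on $[0,1]$.

### B. Expected Transmission Rates

User $i$ uses slot 2 to cancel the interference in its earlier observation. As in [5], it does so either by subtraction ($\omega=0$) or by the optimal linear filter ($\omega=1$). Our results hold for both choices unless stated otherwise.

Put $v=|h_{i,1}[k]|^2$. After cancellation, the noise and interference have variance $1+a_i/(4(v+\omega/P))$. With $a=a_i$, the two observations of $\mathbf s_i$ therefore have SNRs $Pw$ and $Pv$, and their mutual information is $\log F(v)$, where
$$\frac1w=\frac4a+\frac1{v+\omega/P},\qquad F(v)=1+Pv+Pw+\theta P^2vw.\tag{2}$$
Given the gain $g$, we have $v=gU$ with $U$ uniform on $[0,1]$. Define $f(\theta,a,g)=E\log F(gU)$, and define the *score* of a pair by
$$S(x_{ij};g_i,g_j)=f(\theta,a_i,g_i)+f(\theta,a_j,g_j).$$
The expected sum rate under rateless coding is one third of the score.

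**Lemma 1.** *The function $f$ is continuous on $[0,1]\times[0,\infty]\times[0,\infty)$ and strictly increasing in $g$. Moreover:*

*(a) $\big|f(\theta,a,g)-\log(1+Pg)-\log(1+\theta P\min\{a,g\})\big|\le4$.*

*(b) For $0<g\le g'$, the difference $f(\theta,a,g')-f(\theta,a,g)$ is at most $2\log(g'/g)$. If $g\ge24$, it is at least $\frac13\log(g'/g)$.*

*Proof.* See Appendix A. ∎

### C. Scheduling Policies

The myopic policy of [5] weights the rate of user $n$ by a virtual queue $Q_n$. For the sum-rate utility, this queue receives $r_{\max}$ per interval when $Q_n<V$ and nothing when $Q_n>V$. It is drained by the rate of user $n$. Here $V$ is the utility weight, which [5] takes large in order to approach optimality. In that limit the policy becomes the rule
$$A[k]=\arg\max_{\{i,j\}}S\big(x_{ij}[k];g_i[k],g_j[k]\big).\tag{3}$$
We write $S[k]$ for the winning score. A *stationary version* of (3) is a stationary realization of the resulting Markov chain and its channels, indexed by $k\in\mathbb Z$.

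**Lemma 2.** *Stationary versions exist. Fix $N$, $P$ and a sufficiently large $r_{\max}$. For each $V$, take a limit point of the time-averaged expected sum rate of the myopic policy. Every limit point of these values as $V\to\infty$ equals $\frac13E\,S[0]$ for some stationary version.*

*Proof.* See Appendix A. ∎

Accordingly, we set $R^{\rm my}=\frac13E\,S[0]$. All our bounds hold uniformly over the stationary versions.

We compare $R^{\rm my}$ with three other long-run sum rates:

- $R^{\rm opt}$, the supremum over all scheduling policies;
- $R^{\rm rr}$, that of round robin over the pairs;
- $R^{\rm sp}$, that of the *strongest-pair* policy, which serves the two users with the largest current gains.

## III. Performance of the Myopic Policy

### A. Benchmarks

**Proposition 1.** *With absolute implied constants,*
$$R^{\rm rr}=\tfrac43\log P+O(1),\qquad R^{\rm sp}=\tfrac43\log(P\log N)+O(1),\qquad R^{\rm opt}=R^{\rm sp}+O(1).$$

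*Proof.* See Appendix A. ∎

Thus the full multi-user diversity gain is available, up to a constant, to a scheduler that never looks at the pending transmissions.

### B. High SNR

**Theorem 1.** *Assume perfect delayed CSIT. For every $N$ there is a constant $C_N$ such that, for all $P\ge2$, the myopic policy satisfies*
$$\Pr\big(A[0]\ne A[-1]\big)\le\frac{C_N}{\log P},\qquad |R^{\rm my}-R^{\rm rr}|\le\frac{C_N}{\sqrt{\log P}}.$$

*Proof.* See Appendix B. ∎

The proof shows that, most of the time, every pair except the one just served holds a very poor pending transmission. The policy then serves the same pair again, almost regardless of the current gains.

### C. Many Users

At a fixed SNR, even the worst pending transmission gives each user one useful observation, in slot 3. With many users, some pair can exploit this through large current gains. To leading order, the myopic policy gets nothing more.

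**Theorem 2.** *Assume perfect delayed CSIT and fix $P\ge1$. As $N\to\infty$,*
$$\tfrac23\log\log N-O(1)\le R^{\rm my}\le\tfrac23\log\log N+\tfrac73\log\log\log N+O(1).$$
*In particular, $R^{\rm my}/R^{\rm opt}\to1/2$.*

*Proof.* See Appendices C and D. ∎

Serving only the strongest user from one antenna gives $\log\log N+O(1)$. For large $N$, the myopic multi-user scheduler is therefore worse than opportunistic single-user transmission.

The proof follows one pair through its successive services. Its score can rise only slowly while both of its gains are large, and an occasional small $\theta$ forces the score back down. The main difficulty is to exclude an escape through services in which one gain is much smaller than the other.

### D. Finite Fine Codebooks

Now let the delayed estimate of $\mathbf h$ be $\|\mathbf h\|\mathbf c$. Here $\mathbf c$ is the point closest to $\mathbf h/\|\mathbf h\|$ in a finite set $\mathcal C$ of unit vectors. Slots 2 and 3 are formed from these estimates, and the score is the corresponding conditional expectation, as in [5]. Let $d=E\big\|\mathbf h/\|\mathbf h\|-\mathbf c\big\|^2$.

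**Theorem 3.** *Fix $P\ge1$ and $\mathcal C$, and let the users cancel interference by subtraction. For all sufficiently large $N$,*
$$\Big|R^{\rm my}-\tfrac23\log(P\log N)\Big|\le2,\qquad R^{\rm sp}\ge\tfrac23\log\frac{P\log N}{d}-2.$$

*Proof.* See Appendix E. ∎

In the many-user limit, the loss of the myopic policy thus grows without bound as the codebook improves.

## IV. Conclusions

In the two-antenna Rayleigh downlink with norm feedback and perfect delayed CSIT, myopic sum-rate scheduling loses all multi-user diversity at high SNR. With many users it loses half of the sum rate. Serving the two strongest users is simpler, and is optimal to within a constant.

These are asymptotic steady-state results, so they do not conflict with the small examples of [5]. They show that those examples are not a safe guide to larger systems. We have not treated joint growth of $N$ and $P$, coarse direction feedback, more antennas or other utilities.

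## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

*Proof of Lemma 1.* Continuity and monotonicity follow from (2). The derivative $d\log F/d\log v$ is a weighted average of the corresponding derivatives of the four terms of $F$. These lie in $\{0\}$, $\{1\}$, $[0,1]$ and $[1,2]$, respectively. Since $Pw\le1+Pv$,
$$\frac{Pv}{2+2Pv}\le\frac{d\log F}{d\log v}\le2.$$
If $g\ge24$, then $PgU\ge4$ with probability at least $5/6$. The left side then has mean at least $1/3$, which proves (b).

The upper bound also gives $\log F(g)-2\le f\le\log F(g)$. Further,
$$(1+Pv)(1+\theta Pw)\le F(v)\le2(1+Pv)(1+\theta Pw).\tag{4}$$
At $v=g$ we have $\frac15\min\{a,g\}\le w\le\min\{a,g\}+1/P$. Together these prove (a). ∎

*Proof of Lemma 2.* Allow stored gains in $[0,\infty]$, so that the state space is compact. Two distinct pairs differ in a user whose gain has a density, so ties have probability zero in every state. Hence the chain (3) is Feller, its expected winning score is continuous in the state, and it has an invariant law.

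Every user's rate is at most $\bar R[k]=\frac13\big(2\log(1+P\max_ng_n[k])+4\big)$. These bounds are i.i.d. and integrable. Take $r_{\max}>E\bar R[0]$. The queues start at zero, so $Q_n[k]\le V+r_{\max}$, and
$$V-Q_n[k+1]\le\big(V-Q_n[k]-r_{\max}\big)^++\bar R[k].$$
The right side defines a stable queue whose limiting law does not depend on $V$. Thus $Q_n[k]/V\to1$ in probability when $k\to\infty$ and then $V\to\infty$.

By compactness and the absence of ties, the probability that weights within $\epsilon$ of $1$ change the decision tends to zero with $\epsilon$, uniformly in the state. Every weak limit of the time-averaged state laws, taken in the same order, is therefore invariant for (3). The rates converge along the same subsequence, because they are dominated by $\bar R[k]$. ∎

*Proof of Proposition 1.* By Lemma 1(a),
$$4\log\big(P\min\{a_i,a_j,g_i,g_j\}\big)+2\log\theta-8\le S\le4\log\big(1+P\max\{g_i,g_j\}\big)+8.$$
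This gives the claim for round robin, where all five variables have their unconditioned laws. It also gives the upper bound on $R^{\rm opt}$, since $E\max_ng_n=O(\log N)$.

The identity of the strongest pair is independent of the ordered gains and of the directions. Under that policy, $\theta$ is therefore uniform, and the stored gains are distributed as the two largest of $N$ gains.

The second largest gain is at least $\frac12\log N$, except with probability at most $2(1-N^{-1/2})^{\lfloor N/2\rfloor}$. It is always at least $\min\{g_1,g_2\}$, whose logarithm is square integrable. By Cauchy–Schwarz, $E\log\min\{a_i,a_j,g_i,g_j\}\ge\log\log N-O(1)$. This gives the lower bound on $R^{\rm sp}$. ∎

## Appendix B: Proof of Theorem 1

The case $N=2$ is trivial, so let $N\ge3$. The constant $C_N$ may change from line to line. Define the *quality* of a state by
$$u=\Big[\big(P^{-1}+\theta\min\{a_i,1\}\big)\big(P^{-1}+\theta\min\{a_j,1\}\big)\Big]^{1/2}\in[P^{-1},2].$$
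Put $Z[k]=e^9\prod_n\max\{g_n[k],1/g_n[k]\}$. It has finite mean, because $E[1/g_n]=1$.

The number $\min\{a,g\}$ lies between $\min\{a,1\}\min\{g,1\}$ and $\min\{a,1\}\max\{g,1\}$. For any pair $A$, Lemma 1(a) therefore gives
$$-8+2\sum_{n\in A}\log\min\{g_n,1\}\le S-4\log P-2\log u\le10+2\sum_{n\in A}\log\max\{g_n,1\}.\tag{5}$$
Consequently, in interval $k$,
$$u_A\le Z[k]\,u_{A[k]}\quad\text{for every pair }A.\tag{6}$$

In interval $0$, call $A[-1]$ the *fresh* pair and call the other pairs *waiting*. Let $u_{\rm f}$ and $\theta$ be the quality and the angle variable of the fresh pair. Then
$$\theta/Z[-1]\le u_{\rm f}\le P^{-1}+\theta.\tag{7}$$
The variable $\theta$ is uniform. It is independent of the collection formed by $Z[-1]$, $Z[0]$ and the waiting states. Let $\mathcal W$ be the event $A[0]\ne A[-1]$.

The sum of $1/u$ over the waiting pairs is bounded and stationary. From interval $0$ to interval $1$, it changes by $1/u_{\rm f}-1/u_{A[0]}$. Hence
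$$E[\mathbf 1_{\mathcal W}/u_{\rm f}]=E[\mathbf 1_{\mathcal W}/u_{A[0]}].\tag{8}$$
By (6) and (7), a waiting pair $A$ can be served only if $\theta\le Z[-1]Z[0]u_A$. Integrating over $\theta$ bounds the right side of (8) by $N^2(EZ[0])^2$.

Let $u^*$ be the largest waiting quality. If $P^{-1}+\theta<u^*/Z[0]$, then $\mathcal W$ occurs, again by (6) and (7). Since $u^*/Z[0]<1$, integrating over $\theta$ shows that the left side of (8) is at least $E\big(\log(Pu^*/Z[0])\big)^+$. It follows that
$$E\log(Pu^*)\le C_N.$$
As $Pu^*\ge1$, Markov's inequality yields
$$\Pr(\mathcal W)\le\Pr(u^*>P^{-1/2})+P^{-1/2}(EZ[0])^2\le C_N/\log P.$$

Finally, let $\hat S$ be the score that the pair $A[-2]$ would have in interval $0$ if it had been served in interval $-1$. This pair is independent of the channels in those two intervals, so $E\hat S=3R^{\rm rr}$. Moreover, $S[0]=\hat S$ whenever $A[-2]=A[-1]=A[0]$.

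The winning score is at least the score of the fresh pair. By (5) and (7), both $S[0]-4\log P$ and $\hat S-4\log P$ have second moment at most $C_N$. Cauchy–Schwarz now gives $|ES[0]-E\hat S|\le C_N\sqrt{\Pr(\mathcal W)}$. ∎

## Appendix C: Successive Services of a Pair

From here on, $P$ is fixed, $N$ is large, and $c,C$ denote positive constants independent of $N$. Put
$$L=\log N,\qquad\lambda=\lceil10\log L\rceil,\qquad T=N^3,\qquad\langle y\rangle=\lambda\lceil y/\lambda\rceil.$$
Call an interval *regular* if all gains are at most $2L$ and at least two gains are at least $L/2$. This fails with probability $O(L/N)$. In a regular interval, Lemma 1(a) gives
$$2\log L-C\le S[k]\le4\log L+C.\tag{9}$$
A *level* is a multiple of $1/L$ in $[0,5\log L]$.

Let $\pi(k)$ be the last interval before $k$ in which the pair $A[k]$ was served. We use two standard consequences of stationarity.

First, the services of a given pair that follow a gap longer than $T$ are more than $T$ apart. Hence $\Pr(\pi(0)<-T)\le N^2/T=1/N$. The same bound holds for any window length and in forward time, so $\pi$ is almost surely a bijection of $\mathbb Z$.

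Second, let $\mathcal B$ be any random set of intervals defined from the process in a shift-covariant way. Then
$$\Pr(\pi(0)\in\mathcal B)=\sum_k\Pr\big(\pi(-k)=0,\ 0\in\mathcal B\big)=\Pr(0\in\mathcal B).\tag{10}$$
The same identity holds for every power of $\pi$ and of $\pi^{-1}$.

In the next two lemmas, $A[0]=\{i,j\}$ has state $x=(\theta,a_i,a_j)$ and current gains $g_i\le g_j$, and $t=\langle g_i\rangle$. Outside an event of probability $O(L/N)$, the intervals $0$ and $\pi(0)$ are regular and $\pi(0)\ge-T$. It suffices to bound the probability that these conditions hold and the lemma fails. They imply $\lambda\le t\le3L$.

**Lemma 3.** *With probability $1-O(L^{-4})$, if $t\ge3\lambda$ then*
$$S[0]\le S[\pi(0)]+13\lambda/t.$$

*Proof.* Let $\nu$ be the law of the gain vector $\mathbf g$, and let $M=\lfloor1/\bar G(\lambda)\rfloor\ge L^9$. Every coordinatewise decreasing set $D\subset[0,\infty)^N$ satisfies
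$$\Pr\big((\mathbf g-\lambda\mathbf 1)^+\in D\big)\ge\nu(D)^{1/M}.\tag{11}$$
This is a version of Bobkov's enlargement inequality for monotone sets [13]. To prove it, write $\mathbf g$ as the coordinatewise maximum of $M$ i.i.d. vectors $\boldsymbol\xi$, each having independent coordinates with distribution function $(1-\bar G)^{1/M}$. Then $\nu(D)\le\Pr(\boldsymbol\xi\in D)^M$. By (1),
$$\bar G(y+\lambda)\le\bar G(y)/M\le1-(1-\bar G(y))^{1/M}.$$
So $(\mathbf g-\lambda\mathbf 1)^+$ is stochastically smaller than $\boldsymbol\xi$, and (11) follows.

Fix a level $\mu$. Let $D_k$ be the set of gain vectors for which, in the states of interval $k$, all scores are at most $\mu$. This set is decreasing and independent of $\mathbf g[k]$. Hence
$$\Pr\big(S[k]\le\mu,\ \nu(D_k)<N^{-6}\big)\le N^{-6}.$$
Let $\sigma$ be the last $k\in[-T,-1]$ with $S[k]\le\mu$, if there is one. Outside an event of probability $N^{-3}$, we have $\nu(D_\sigma)\ge N^{-6}$.

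The set $D_\sigma$ and the pair $A[\sigma]$ are independent of $\mathbf g[0]$. By (11), outside a further event of probability $(6L+2)/M$, both of the following hold:

- $(\mathbf g[0]-\lambda\mathbf 1)^+\in D_\sigma$;
- both users of $A[\sigma]$ have gain at most $\lambda$ in interval $0$.

A union bound makes this true for all $O(L\log L)$ levels at once.

Now take the least level $\mu\ge S[\pi(0)]$. Then $\sigma$ exists and $\sigma\ge\pi(0)$. If $t\ge3\lambda$, then $g_i>t-\lambda\ge2\lambda$, so $A[0]\ne A[\sigma]$. Thus $\sigma>\pi(0)$, and the pair $A[0]$ was already in state $x$ in interval $\sigma$. It follows that $S(x;g_i-\lambda,g_j-\lambda)\le\mu$.

Lemma 1(b) gives $S[0]\le\mu+8\lambda/g_i\le\mu+12\lambda/t$. Finally, $\mu-S[\pi(0)]\le1/L\le\lambda/t$. ∎

Lemma 3 is weak when $t$ is small. The next lemma shows that a drop in the smaller gain must be paid for by a drop in the score, provided that the two gains are far apart.

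**Lemma 4.** *With probability $1-O(L^{-4})$, if $g_j\ge400t$ then*
$$S(x;\lfloor a_i\rfloor,g_j)\le S[\pi(0)]+\lambda/t.$$

*Proof.* Fix an integer $b\in[0,2L]$, levels $\mu$ and $\mu'$, and a multiple $t\in[\lambda,3L]$ of $\lambda$. There are $O(L^4\log^2L)$ such choices. Put $\rho=\lambda/t$ and $\eta=e^{-\rho/20}$. In this proof, $i$ and $j$ range over all users.

*Step 1: a constraint from the past.* Let $H_i$ be the set of users $j$ for which the last service of $\{i,j\}$ before interval $0$ lay in $[-T,-1]$, had score at most $\mu$, and had $g_i\ge b$. Let $p_{ij}[k]$ be the probability, over an independent gain $g$, that $S(x_{ij}[k];b,g)>\mu$. We claim that, outside an event of probability $N^{-2}$,
$$\sum_{j\in H_i}p_{ij}[0]\le7L\quad\text{for all }i.\tag{12}$$

For fixed $i$ and $k$, the events $S(x_{ij}[k];b,g_j[k])>\mu$, $j\ne i$, are independent given the past. So the probability that $\sum_jp_{ij}[k]>6L$ while none of them occurs is at most $N^{-6}$. Exclude this for all $i$ and all $k\in[-T,-1]$.

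If $H_i$ is nonempty, let $\sigma$ be the latest of the services that define it. In interval $\sigma$, all scores were at most $\mu$ and $g_i\ge b$, so none of the events occurred. Hence $\sum_jp_{ij}[\sigma]\le6L$. All but one of the pairs $\{i,j\}$, $j\in H_i$, have the same state in intervals $\sigma$ and $0$. This proves (12).

*Step 2: the failure event.* For $j\in H_i$, define
$$\tau_{ij}=\inf\big\{y\ge400t:\ S(x_{ij}[0];t,y)>\mu',\ S(x_{ij}[0];b,\eta y)>\mu\big\}.$$
Put $\tau_{ij}=\infty$ otherwise. These thresholds are determined by the past, and $\bar G(\eta\tau_{ij})\le p_{ij}[0]$. Let $\mathcal E$ be the event that $S[0]\le\mu'+1/L$ and that some $i,j$ satisfy $\langle g_i\rangle=t$ and $g_j\ge\tau_{ij}$.

Suppose that the lemma fails. Take $b=\lfloor a_i\rfloor$, the least level $\mu\ge S[\pi(0)]$, and the greatest level $\mu'<S[0]$. Then $j\in H_i$ and $S(x;t,g_j)>\mu'$. By Lemma 1(b), also
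$$S(x;b,\eta g_j)>S[\pi(0)]+\rho-\rho/10\ge\mu.$$
So $\mathcal E$ occurs for this choice of parameters. It remains to prove that $\mathcal E$ has probability at most $L^{-10}$, given any past that satisfies (12).

If some $i,j$ have $g_i>t+\lambda$ and $g_j>\eta\tau_{ij}$, then by Lemma 1(b) their score exceeds
$$\mu'+\tfrac13\log(1+\rho)-\rho/10\ \ge\ \mu'+\rho/10\ \ge\ \mu'+1/L.\tag{13}$$
Such a pair rules out $\mathcal E$.

*Step 3: either $\mathcal E$ is unlikely or such a pair exists.* Condition also on the set $I=\{n:t-\lambda<g_n\le t+2\lambda\}$, which we may assume is nonempty. The gains remain independent.

Shifting the argument of the density $ye^{-y}$ up by $s$ multiplies it by at least $e^{-s}$. Hence each $i\in I$ has $g_i>t+\lambda$ with probability at least $e^{-2\lambda}/3$.

Let $p_0$ be the unconditional probability that a gain lies outside $(t-\lambda,t+2\lambda]$. It equals $\bar G(3\lambda)$ if $t=\lambda$ and is at least $1/2$ otherwise, so $p_0\ge e^{-3\lambda}$. For $j\notin I$ and $y\ge t+2\lambda$, the conditional probability of $g_j>y$ is $\bar G(y)/p_0$.

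For $j\notin I$, let $\tau_j=\min_{i\in I}\tau_{ij}$, and choose a minimizer $i(j)$. Put
$$\zeta=\sum_{j\notin I}\frac{\bar G(\tau_j)}{p_0},\qquad\beta_i=\sum_{j:\,i(j)=i}\frac{\bar G(\eta\tau_j)}{p_0}.$$
The conditional probability of $\mathcal E$ is at most $\zeta$. By (12), $\beta_i\le7Le^{3\lambda}$. Since $(1-\eta)\tau_j\ge(\rho/40)\,400t=10\lambda$, inequality (1) gives $\sum_i\beta_i\ge e^{9\lambda}\zeta$.

For $i\in I$, let $\mathcal B_i$ be the event that $g_i>t+\lambda$ and that $g_j>\eta\tau_j$ for some $j$ with $i(j)=i$. These events involve disjoint sets of users, so they are independent. Their probabilities satisfy
$$\Pr(\mathcal B_i)\ge\frac{e^{-2\lambda}}3\cdot\frac{\beta_i}{1+\beta_i}\ge e^{-6\lambda}\beta_i.$$
By (13), $\mathcal E$ requires that none of them occurs. Its conditional probability is therefore at most
$$\min\big\{\zeta,\ \exp(-e^{3\lambda}\zeta)\big\}\le e^{-\lambda}\le L^{-10}.$$
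A union bound over the parameters completes the proof. ∎

## Appendix D: Proof of Theorem 2

The lower bound follows from (9), since scores are nonnegative. For the upper bound, put
$$m=2\log L+7\log\lambda.$$
We show that $\Pr(S[0]>m+1)=O(L^{-2})$. Lemma 1(a) gives $E\,S[0]^2=O(\log^2L)$, so Cauchy–Schwarz then yields $E\,S[0]\le m+1+o(1)$, as required.

Follow the pair $A[0]$ through its services $r=0,1,\dots,J$, where $J=\lceil L^2\rceil$ and service $0$ is in interval $0$. At service $r$, let $S_r$ be its score and $\theta_r$ its stored angle variable. Let $t_r$ be its smaller gain, rounded up by $\langle\cdot\rangle$. By (10), $S_J$ has the law of $S[0]$.

*Step 1: the good event.* By (10), with probability $1-O(L^{-2})$ all these services are regular and satisfy the conclusions of Lemmas 3 and 4.

The variables $\theta_1,\dots,\theta_J$ are i.i.d. uniform, because each is drawn after the corresponding decision. Call $(q-1,q,q+1)$ an *$\epsilon$-triple* if $\theta_q\ge1/2$ and $\theta_{q+1}\le\epsilon$. A given run of $\ell$ indices in $[1,J]$ contains no such triple with probability at most $\exp(-\lfloor\ell/3\rfloor\epsilon/2)$. With probability $1-O(L^{-2})$, we therefore also have the following.

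- (E1) Some $r_0\in[1,J]$ has $\theta_{r_0}\le1/L$.
- (E2) Every run of at least $L^{2/5}$ indices contains an $L^{-1/3}$-triple.
- (E3) Every run of at least $e^{m/4}\lambda^{-3/2}$ indices contains a $\lambda^3e^{-m/4}$-triple.

The rest of the argument is deterministic on this event.

*Step 2: a second potential.* Put $\Psi_r=S_r-\frac13\log t_r$. Call service $r$ *balanced* if its larger gain is below $400t_r$. By Lemma 1(a), a balanced service has $S_r\le4\log t_r+C_1$ for some constant $C_1$. Define
$$\psi=\tfrac{11}{12}(m+2)+\tfrac1{12}C_1=m-\big(\tfrac16+o(1)\big)\log L.$$
A balanced service with $S_r\le m+2$ then has $\Psi_r\le\psi$. For every service,
$$\log t_r=3(S_r-\Psi_r)\ge\tfrac m4-3(m-S_r)-3(\Psi_r-\psi)-C.\tag{14}$$
By (9), $m-S_r\le7\log\lambda+C$. Hence
$$\Psi_r\le\psi+3\quad\Longrightarrow\quad t_r\ge t_*:=\sqrt L\,\lambda^{-21}.\tag{15}$$

We prove by induction that
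$$S_r\le m+1\quad\text{and}\quad\Psi_r\le\psi+1\qquad(r_0\le r\le J).\tag{16}$$
At $r_0$, Lemma 1(a) and (E1) give $S_{r_0}\le\log t_{r_0}+\log L+C$. So $S_{r_0}\le2\log L+C$, and (9) forces $t_{r_0}\ge cL$. Thus $S_{r_0}\le m$ and $\Psi_{r_0}\le\frac53\log L+C\le\psi$.

*Step 3: one service changes little.* Suppose that (16) holds up to $r-1$, so that $t_{r-1}\ge t_*$. We claim that
$$t_r\ge t_*,\qquad S_r\le S_{r-1}+\frac{13\lambda}{t_r},\qquad\Psi_r\le\max\Big\{\psi,\ \Psi_{r-1}+\frac{13\lambda}{t_r}\Big\}.\tag{17}$$

If $t_r\ge t_{r-1}$, this follows directly from Lemma 3.

If service $r$ is balanced, then (9) gives $t_r\ge c\sqrt L$. Lemma 3 applies and gives $S_r\le m+2$, so $\Psi_r\le\psi$.

In the remaining case, service $r$ is not balanced and $t_r\le t_{r-1}-\lambda$. Both stored gains exceed the integer $t_{r-1}-\lambda$. Lemmas 1(b) and 4 then give
$$S_r+\tfrac13\log\frac{t_{r-1}-\lambda}{t_r}\le S_{r-1}+\frac\lambda{t_r}.$$
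Hence $\Psi_r\le\Psi_{r-1}+2\lambda/t_r\le\psi+3$. By (15), $t_r\ge t_*$, and Lemma 3 applies again. This proves (17).

In particular, every $q\in[r_0,r]$ has $S_q\le m+2$, $\Psi_q\le\psi+2$ and $t_q\ge t_*$.

*Step 4: the effect of a triple.* Consider an $\epsilon$-triple in $[r_0,r]$ with $t_{q-1},t_q\ge s$, where $s\ge t_*$. All four gains at services $q-1$ and $q$ are at least $s/2$. Since $\theta_q\ge1/2$ and $S_q\le m+2$, Lemma 1(a) bounds the larger gain at service $q$ by $Ce^m/s^3$. The gains at service $q$ are the stored gains at service $q+1$, so
$$S_{q+1}\le\log t_{q+1}+\log L+2\log\big(1+\epsilon e^m/s^3\big)+C.\tag{18}$$

*Step 5: closing the induction.* Suppose that $\Psi_r>\psi+1$. Since $\Psi_{r_0}\le\psi$, (17) shows that $\Psi$ exceeds $\psi$ throughout a run of at least $t_*/(13\lambda)\ge L^{2/5}$ indices ending at $r$. By (E2), this run contains an $L^{-1/3}$-triple.

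Apply (18) with $s=t_*$, for which $e^m/s^3=L^{1/2+o(1)}$. Together with (9), it gives $\log t_{q+1}\ge(\frac23-o(1))\log L$. Then
$$\Psi_{q+1}\le m+2-\big(\tfrac29-o(1)\big)\log L<\psi,$$
which is a contradiction.

Suppose next that $S_r>m+1$. Consider the maximal run ending at $r$ on which the score exceeds $m$. It starts after $r_0$. By (14), $t_q\ge ce^{m/4}$ throughout this run. By (17), its length is therefore at least $ce^{m/4}/(13\lambda)$, so (E3) provides a $\lambda^3e^{-m/4}$-triple in it. Now (18), with $s=ce^{m/4}$, gives
$$S_{q+1}\le2\log L+6\log\lambda+C<m,$$
which is again a contradiction.

Thus (16) holds, and in particular $S_J\le m+1$. The limit of $R^{\rm my}/R^{\rm opt}$ follows from Proposition 1. ∎

## Appendix E: Proof of Theorem 3

The state of a pair is now $(\mathbf c_i,\mathbf c_j,a_i,a_j)$. Let $\epsilon_i$ be the squared quantization error of the direction of $\mathbf h_i[\kappa]$. Subtraction leaves additional interference of variance $Pa_i\epsilon_i/4$. So $F$ keeps the form (2), with
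$$\frac1w=\frac4{a_i}+\frac1v+P\epsilon_i.$$
The variable $\theta$ is replaced by $\theta_i$, the squared distance from $\mathbf h_i[\kappa]/\|\mathbf h_i[\kappa]\|$ to the complex line through $\mathbf c_j$. The contribution $f_i$ of user $i$ to the score is the mean of $\log F$, given the state and $g_i$.

This contribution is still continuous and strictly increasing in $g_i$. It still satisfies (4) before averaging, as well as the upper bound in Lemma 1(b). Since $Pw\le1/\epsilon_i$,
$$-1\le f_i-\log(1+Pg_i)\le\log2+E\big[\log(1+\theta_i/\epsilon_i)\mid\mathbf c_i,\mathbf c_j\big].\tag{19}$$
The right side is bounded by a constant that depends on $\mathcal C$, because $\log(1/\epsilon_i)$ is integrable. If $\mathbf c_i=\mathbf c_j$, then $\theta_i\le\epsilon_i$, and the right side is at most $\log4$. The proofs of Lemmas 2 and 3 apply unchanged.

By (19), the winning score in a regular interval is at least $2\log(PL/2)-2$. This gives the lower bound on $R^{\rm my}$. Together with the upper bound in (19), it also forces both winning gains to be at least $cL$.

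Follow $A[0]$ through $J=\lceil\sqrt L\rceil$ further services. By Lemma 3 and (10), with probability $1-O(L^{-2})$ all of them are regular, and the score rises by $O(\lambda/L)$ per service. Each new state has $\mathbf c_i=\mathbf c_j$ with probability at least $1/|\mathcal C|$, independently. So with probability $1-O(L^{-2})$, one of these services has score at most $2\log(1+2PL)+2\log4$. On this event,
$$S_J\le2\log(PL)+6\log2+o(1).$$
As in Appendix D, it follows that $R^{\rm my}\le\frac23\log(PL)+2\log2+o(1)$.

Under the strongest-pair policy, the stored and current gains are all at least $L/2$ with probability tending to one. Thus $Pw\to1/\epsilon_i$ in probability. The stored directions are independent and isotropic, so $\theta_i$ is uniform. By (4), Fatou's lemma and Jensen's inequality,
$$\liminf_{N\to\infty}\Big(R^{\rm sp}-\tfrac23\log(PL)\Big)\ge\tfrac23\Big(-\log2-1+E\log\frac{\theta_i}{\epsilon_i}\Big)\ge\tfrac23\Big(\log\frac1d-2-\log2\Big).$$
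Both $2\log2$ and $\frac23(2+\log2)$ are less than $2$, which completes the proof. ∎
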